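\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{center}
{\LARGE\textbf{The largest bias of the Kolmogorov--Smirnov test at a fixed level when one sample is much larger}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract:} \textit{We ask how far the power of the two-sided two-sample Kolmogorov--Smirnov test can fall below a level that converges in $(0,1)$. For sample sizes with $m\to\infty$ and $n/(m^{3/2}\log m)\to\infty$, we determine the largest bias over all alternatives up to $o(m^{-1/2})$. The formula depends on $n/m^2$ and on the fractional part $\omega$ of $2mc$, where $c$ is the critical value. If $n/m^2$ stays away from $0$, and $\omega$ from $0$ and $1$, the largest bias has exact order $m^{-1/2}$. It is then asymptotically attained by $m$ equally spaced atoms, while the $S$-curves that are most biased at the smallest levels give at most a vanishing fraction of it. We obtain the corresponding formula for the one-sample test as well.}

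\section{Introduction}

A test is biased if some alternative is rejected less often than the hypothesis. The Kolmogorov--Smirnov test is known to have this defect. One may hope that the defect matters only for tiny samples or extreme levels, because it disappears in the Gaussian limit. To judge this hope we need to know how large the bias can be at a level such as $0.05$, and which alternatives cause it.

We answer both questions when a sample of size $m$ is compared with a reference sample whose size $n$ is at least of order $m^2$. Our formula for the largest bias holds more widely, for $n$ much larger than $m^{3/2}\log m$. At level $0.05$, and for $n$ much larger than $m^2$, the power can fall short of the level by up to about $0.136/\sqrt m$, depending on the critical value. The responsible alternatives oscillate on the scale $1/m$, which is why the Gaussian limit does not see them.

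\section{Largest bias and most biased distributions of the Kolmogorov--Smirnov test}

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, $n\ge m$, be independent samples from continuous distribution functions $F$ and $G$. The test rejects $F=G$ if $D_{n,m}=\|\hat F_n-\hat G_m\|>c$, where $\|\cdot\|$ is the supremum norm. We write $\alpha$ for its exact level.

After applying $F$ to all observations, we may assume that $F$ is uniform on $[0,1]$. Then $G$ is a distribution on $[0,1]$, and we allow it to have atoms. With $T_j=\hat F_n(Y_j)$ we have almost surely
\begin{equation}\label{place}
D_{n,m}=\max_j\max\Big\{\frac jm-T_{(j)},\ T_{(j)}-\frac{j-1}m\Big\}.
\end{equation}
Let $\beta(G)$ be the power and $\Delta(G)=\alpha-\beta(G)$ the bias. By (\ref{place}), $\beta$ is weakly continuous. Hence $\Delta_{n,m}=\max_G\Delta(G)$ exists and equals the supremum over continuous $G$. A maximizer is called a \emph{most biased distribution}.

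Massey \cite{Ma} showed that the one-sample test is biased. Starting from this bias, Gordon and Klebanov \cite{GK} showed that the two-sample test can lose power when only one sample grows. Bubeliny \cite{Bu} found the most biased distributions at the two smallest levels, and at the third if $n>2m$. Apart from degenerate cases they are the $S$-curves
\begin{equation}\label{Scurve}
G_\gamma(x)=\frac{x^\gamma}{x^\gamma+(1-x)^\gamma},\qquad\gamma>0.
\end{equation}
His simulations with such curves showed no bias at $\alpha\approx0.05$, and he suggested that the test may be unbiased there for large samples. The limiting Gaussian test, whose power is studied in \cite{MS}, is indeed unbiased by Anderson's inequality \cite{An}. We know of no published determination of the size of the largest bias at a fixed level, even for one sample.

Unless stated otherwise, we assume throughout that
\[
m\to\infty,\qquad \lambda_m=\sqrt m\,c\to\lambda\in(0,\infty).
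\]
The letter $A$ denotes constants that may change from line to line. Put
\[
r=\lfloor2mc\rfloor,\qquad\omega=2mc-r,\qquad\varepsilon=m^{-1/2}\log m.
\]
Let $B$ be a Brownian bridge and $K(\lambda)=P(\|B\|\le\lambda)$. This function is positive, smooth and Lipschitz on $(0,\infty)$. Define
\[
\ell(t,d)=\frac{d\,e^{-d^2/2t}}{\sqrt{2\pi t^3}},\qquad
f(t)=\sum_{k\in\Z}\ell\big(t,(4k+1)\lambda\big),\qquad
w(x)=2\sqrt{2\pi}\,f(x)f(1-x),
\]
with $\ell=0$ for $t\le0$. Here $f$ is the density of the time at which Brownian motion leaves $(-\lambda,\lambda)$ through $\lambda$. So $w$ is smooth, positive on $(0,1)$ and zero elsewhere. We write $f_m,w_m$ for the same functions with $\lambda_m$ in place of $\lambda$.

We use two standard tools.
\begin{enumerate}
\item \emph{Log-concavity} \cite{Pr}. Marginals of log-concave functions are log-concave, and Gaussian measures are log-concave. The Pr\'ekopa--Leindler inequality says that nonnegative functions with $g_1(z)g_2(z')\le g_3(\frac{z+z'}2)^2$ satisfy $\int g_1\int g_2\le(\int g_3)^2$. Anderson's inequality gives $P(\|B+h\|\le\lambda)\le K(\lambda)$ for every fixed $h$, and likewise for other centred Gaussian processes.
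\item \emph{Strong approximation} \cite{CR}. Uniform order statistics $U_{(1)},\dots,U_{(m)}$ can be coupled with $B$ so that
\begin{equation}\label{strong}
P\big(\max_j|\sqrt m(U_{(j)}-j/m)-B(j/m)|>A\varepsilon\big)=O(1/m).
\end{equation}
The same bound holds for the uniform empirical process in the supremum norm \cite{KMT}.
\end{enumerate}

Given the first sample, (\ref{place}) is the one-sample statistic of the i.i.d.\ variables $T_j$. We therefore begin with one sample. For $a,b\in\mathbb R^m$ let
\[
\Phi(a,b)=P(a_j\le U_{(j)}\le b_j\text{ for all }j).
\]
This function is log-concave. Put $a_j^0=j/m-c$, $b_j^0=(j-1)/m+c$ and $\Phi_0=\Phi(a^0,b^0)$. By (\ref{strong}), $\Phi_0=K(\lambda_m)+O(\varepsilon)$.

A sample from a distribution $H$ on $[0,1]$ is accepted with probability $\Phi(H):=\Phi(a,b)$, where $a_j=H(a_j^0-)$ and $b_j=H(b_j^0)$. For the void constraints $a_j^0\le0$ and $b_j^0\ge1$ we keep $a_j=a_j^0$ and $b_j=b_j^0$. We call $(a,b)$ the \emph{box} of $H$.

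With $x_k=k/m-c$ we have $a^0_j=x_j$ and $b_j^0=x_{j-1+r}+\omega/m$. Thus the lower constraints sit at the left ends, and the upper constraints at the right ends, of the \emph{windows}
\[
W=\bigcup_{k\in\Z}[x_k,x_k+\omega/m]=\{x:\dist(mx+r/2,\Z)\le\omega/2\}.
\]
Moving mass into the windows can relax both kinds of constraints at once. This is the source of the bias. To measure it, let $u_k=-\partial\Phi/\partial a_k$ and $v_k=\partial\Phi/\partial b_{k+1-r}$ at $(a^0,b^0)$. A derivative whose index lies outside $\{1,\dots,m\}$ is read as zero.

\begin{lemma}\label{weights}
Uniformly in $k$, both $u_k$ and $v_k$ equal $m^{-1/2}w_m(x_k)+O(1/m)$.
\end{lemma}
\begin{proof}
We use the classical Poisson representation \cite{Du}. Let $N$ be a unit Poisson process, $S_t=t-N(t)$ and $C=mc$. Then $\Phi_0$ is the probability that $|S|\le C$ on $[0,m]$, given $S_m=0$. Put
\[
q_t(y)=P(S_t=y),\qquad p_t(y)=P(S_t=y,\ |S_s|\le C\text{ for }s\le t).
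\]
Place the $j$th jump at the end of its permitted interval, and reverse time in the part of the path that follows. For $0<t<m$ this gives
\begin{equation}\label{deriv}
-\frac{\partial\Phi}{\partial a_j}=\frac{m\,p_t(1-C)p_{m-t}(C)}{q_m(0)}\quad(t=ma_j^0),\qquad
\frac{\partial\Phi}{\partial b_j}=\frac{m\,p_t(C)p_{m-t}(1-C)}{q_m(0)}\quad(t=mb_j^0).
\end{equation}
All other $u_k,v_k$ vanish. For them $x_k\le c$ or $x_k\ge1-c$, so $w_m(x_k)$ is smaller than any power of $1/m$. Since $q_m(0)=(2\pi m)^{-1/2}(1+O(1/m))$, it suffices to prove
\begin{equation}\label{local}
p_t(C)=\frac{f_m(t/m)}m+O(m^{-3/2}),\qquad p_t(1-C)=\frac{2f_m(t/m)}m+O(m^{-3/2})
\end{equation}
for $t\in(0,m]$ in the lattices $C+\Z$ and $-C+\Z$, respectively.

\emph{No boundary.} Let $C\le d\le2C+1$ and $g(t)=(2\pi t)^{-1/2}e^{-d^2/2t}$. The function $q(t)=e^{-t}t^{t+d}/\Gamma(t+d+1)$ interpolates $q_t(-d)$. We claim that for $0<t\le m$,
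\begin{equation}\label{stir}
\frac dt\,q_t(\pm d)=\ell(t,d)+O(m^{-3/2})\quad(t\in\pm d+\Z),\qquad q'(t)=g'(t)+O(m^{-2}).
\end{equation}
For $t\le m^{4/5}$ all the quantities compared are smaller than any power of $1/m$. For larger $t$, Stirling's formula and its derivative give
\begin{align*}
q_t(\pm d),\ q(t)&=g(t)\big(1+O(m^{-1/2}(m/t)^2)\big),\\
\frac{q'(t)}{q(t)}&=\frac dt-\log\Big(1+\frac dt\Big)-\frac1{2(t+d)}+O(t^{-2})=\frac{g'(t)}{g(t)}+O\big(m^{-3/2}(m/t)^3\big).
\end{align*}
Also $g'/g=O(m^{-1}(m/t)^2)$, and $(m/t)^ig(t)=O(m^{-1/2})$ for each fixed $i\ge0$. This proves (\ref{stir}).

\emph{One boundary.} Let
\[
P_d(t)=P(S_t=d,\ S\le d\text{ on }[0,t]),\qquad Q_d(t)=P(S_t=1-d,\ S\ge-d\text{ on }[0,t]).
\]
The ballot theorem \cite{Ta} states that $P_d(t)=(d/t)q_t(d)$ for every $d>0$. In particular $P_1(i)=e^{-i}i^{i-1}/i!$, $i\ge1$, is the Borel distribution. Its tail $\bar P(s)=\sum_{i>s}P_1(i)$ differs from $\sqrt{2/(\pi s)}$ by a function integrable on $(0,\infty)$.

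The process $S$ has no upward jumps. Decomposing at the last visit to $-d$, reversing time after it, and summing by parts, we get
\[
Q_d(t)=q_t(1-d)-\sum_{1\le i<t}P_1(i)q_{t-i}(-d)=\frac dt\,q_t(-d)+\int_0^t\bar P(s)q'(t-s)\,ds.
\]
By (\ref{stir}) and $g'=O(m^{-3/2})$, the integral is within $O(m^{-3/2})$ of $\int_0^t\sqrt{2/(\pi s)}\,g'(t-s)\,ds$. This convolution has Laplace transform $e^{-d\sqrt{2z}}$, so it equals $\ell(t,d)$. Therefore, on the respective lattices,
\begin{equation}\label{one}
P_d(t)=\ell(t,d)+O(m^{-3/2}),\qquad Q_d(t)=2\ell(t,d)+O(m^{-3/2}).
\end{equation}

\emph{Two boundaries.} Let $\tau=\inf\{s:|S_s|>C\}$. Either $S_\tau=C$ or $S_\tau\in[-C-1,-C)$. By the strong Markov property,
\begin{equation}\label{markov}
\begin{aligned}
p_t(C)&=P_C(t)-E[P_{C-S_\tau}(t-\tau);\ \tau<t,\ S_\tau<0],\\
p_t(1-C)&=Q_C(t)-E[Q_{2C}(t-\tau);\ \tau<t,\ S_\tau>0].
\end{aligned}
\end{equation}
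For $0\le s\le m$ and $|y|\le2C$ put $J(s,y)=-\sum_{k\ne0}\ell(s,(4k+1)C-y)$. This smooth function solves $\partial_sJ=\frac12\partial_y^2J$, and $\partial_y^iJ=O(m^{-1-i/2})$ by scaling. Moreover
\[
J(0,y)=J(s,C)=0,\qquad J(s,-C)=\ell(s,2C),\qquad J(t,0)=\ell(t,C)-f_m(t/m)/m.
\]
The generator of $S$ maps $\psi$ to $\psi'(y)+\psi(y-1)-\psi(y)=\frac12\psi''(y)+O(\sup|\psi'''|)$. Apply Dynkin's formula to $J(t-s,\pm S_s)$ up to time $\tau\wedge t$. The accumulated error is $O(m\cdot m^{-5/2})$, and the overshoot costs $O(m^{-3/2})$. Hence for either sign
\[
E[\ell(t-\tau,2C);\ \tau<t,\ \pm S_\tau<0]=\ell(t,C)-f_m(t/m)/m+O(m^{-3/2}).
\]
Substituting this and (\ref{one}) into (\ref{markov}) gives (\ref{local}).
\end{proof}

Log-concavity turns these derivatives into a bound valid for every alternative. We write $\|\cdot\|_1$ for the norm of $L^1[0,1]$.

\begin{lemma}\label{upper}
Uniformly over all distributions $H$ on $[0,1]$,
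\[
\sqrt m\,(\Phi(H)-\Phi_0)\le\int_Ww\,dH-\omega\int_0^1w\,dx+O(\sqrt m\,\|H-F\|_1)+o(1).
\]
\end{lemma}
\begin{proof}
The concave function $\log\Phi$ has all partial derivatives at $(a^0,b^0)$, so it lies below the tangent plane there. Thus $\Phi(H)\le\Phi_0e^{\Lambda/\Phi_0}$, where
\[
\Lambda=\sum_kv_k\big(H(x_k+\omega/m)-x_k-\omega/m\big)-\sum_ku_k\big(H(x_k-)-x_k\big)
\]
and $k$ runs over the windows meeting $[0,1]$. Replace $u_k$ and $v_k$ by $m^{-1/2}w_m(x_k)$. By Lemma \ref{weights}, the error is at most a constant times Riemann sums of $|H(x)-x|$. This function has bounded variation, so the error is $O(\|H-F\|_1+1/m)$. What remains is
\[
m^{-1/2}\sum_kw_m(x_k)\big(H([x_k,x_k+\omega/m])-\omega/m\big)=m^{-1/2}\Big(\int_Ww\,dH-\omega\int_0^1 w\,dx+o(1)\Big).
\]
In particular $\Lambda$ is bounded and $\Lambda^2=O(\|H-F\|_1+1/m)$. Expanding the exponential finishes the proof.
\end{proof}

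The next lemma provides the matching lower bounds.

\begin{lemma}\label{lower}
Let the vectors $\varphi_m^-,\varphi_m^+\in\mathbb R^m$ have uniformly bounded entries, and put $\varphi^\pm(x)=\liminf_{m\to\infty,\,j/m\to x}\varphi^\pm_{m,j}$. Then
\[
\liminf\sqrt m\,\big(\Phi(a^0-\varphi_m^-/m,\ b^0+\varphi_m^+/m)-\Phi_0\big)\ge\int_0^1w\,(\varphi^-+\varphi^+)\,dx.
\]
Moreover, $\int_0^1w\,dx=K'(\lambda)/2$.
\end{lemma}
\begin{proof}
First let $\varphi_{m,j}^\pm=\psi^\pm(j/m)$, where $\psi^\pm+M\in C_c^\infty(0,1)$ for some constant $M$. The concave functions
\[
L_m(s)=\log\Phi(a^0-s\varphi_m^-/\sqrt m,\ b^0+s\varphi_m^+/\sqrt m)
\]
converge near $s=0$ to $L(s)=\log P(-\lambda-s\psi^-\le B\le\lambda+s\psi^+)$. This follows from (\ref{strong}), because the last probability is log-concave, and hence continuous, in $\lambda$.

We claim that $L$ is differentiable at $0$. By joint concavity it suffices to treat separately a constant widening of the band and a perturbation of one side by $\psi\in C_c^\infty(0,1)$. The first case is the smoothness of $K$. In the second case take the upper side, by symmetry. Write $B=\xi e+B^\circ$, where $e(x)=2\min(x,1-x)$ and $\xi=B(1/2)$ is independent of $B^\circ$. The band event is $V^-\le\xi\le V^+(s)$, with
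\[
V^-=\sup_{(0,1)}\frac{-\lambda-B^\circ}e,\qquad V^+(s)=\inf_{(0,1)}\frac{\lambda+s\psi-B^\circ}e.
\]
The function $V^+$ has Lipschitz constant $\|\psi/e\|$. By Fubini's theorem, it is almost surely differentiable at some fixed $s$. Since $V^+(s)-\xi$ is a functional of $B-s\psi$, the Cameron--Martin theorem transfers this property to $s=0$. Furthermore, $V^-=V^+(0)$ forces $\min_z\|B^\circ+ze\|=\lambda$. This has probability zero, because the distribution function of this seminorm is positive and log-concave on $(0,\infty)$. Integrating over $\xi$ and using dominated convergence proves the claim.

By concavity, both $L_m'(0)$ and $\sqrt m(L_m(m^{-1/2})-L_m(0))$ now converge to $L'(0)$. Lemma \ref{weights} gives $\Phi_0L_m'(0)\to\int w(\psi^-+\psi^+)$. This proves the inequality, with equality, in the present case. The choice $\psi^\pm=1$ gives $K'(\lambda)=2\int w$.

In general, let $M$ bound the absolute values of all entries, and put
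\[
\chi_i^\pm(x)=\inf\{\varphi^\pm_{m,j}:m\ge i,\ |j/m-x|\le1/i\}.
\]
These functions increase to $\varphi^\pm$. Mollify $(\chi_i^\pm+M)1_{[2/i,1-2/i]}$ with a kernel supported in $[-1/i,1/i]$, and subtract $M$. The resulting $\psi_i^\pm$ are of the kind already treated. They satisfy $\psi_i^\pm(j/m)\le\varphi_{m,j}^\pm$ for $m\ge i$, and $\int w\psi_i^\pm\to\int w\varphi^\pm$. Since $\Phi$ increases with the box, the lemma follows.
\end{proof}

We also need to know that the error term in Lemma \ref{upper} is negligible for biased alternatives.

\begin{lemma}\label{close}
Suppose that $n/m\to\infty$, or consider the one-sample test, in which $\hat F_n$ is replaced by $F$. If a sequence of alternatives satisfies $\Delta(G)\ge0$, then $\sqrt m\,\|G-F\|_1\to0$.
\end{lemma}
\begin{proof}
We first sharpen Anderson's inequality. For bounded $h$, $t\in(0,1)$ and $\eta=h(t)$,
\begin{equation}\label{and}
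P(\|B+h\|\le\lambda)\le K(\lambda)-(1-e^{-\eta^2/2})\,P\big(\|B\|\le\lambda,\ |B(t)|>\lambda-|\eta|/2\big).
\end{equation}
Write $B=B(t)e_t+B^\circ$, with $e_t$ deterministic, $e_t(t)=1$, and $B^\circ$ independent of $B(t)$. Let $\nu$ be the density of $B(t)$, whose variance is at most $1/4$. Put
\[
g_1(z)=\nu(z-\eta)P(\|B^\circ+(z-\eta)e_t+h\|\le\lambda),\qquad g_0(z)=\nu(z)P(\|B^\circ+ze_t\|\le\lambda).
\]
Both functions vanish for $|z|>\lambda$. With $y=(z+z')/2$, symmetry and log-concavity of the law of $B^\circ$ give
\[
g_1(z)g_1(-z')\le g_0(y)^2e^{-(z-z'-2\eta)^2}.
\]
If $|z|,|z'|\le\lambda$ and $|y|>\lambda-|\eta|/2$, then $|z-z'|<|\eta|$, so the last factor is at most $e^{-\eta^2}$. The Pr\'ekopa--Leindler inequality yields (\ref{and}).

Now let $h=\sqrt m(G-F)$. Since $1-\beta(G)\ge1-\alpha\to K(\lambda)>0$, tightness of the empirical processes shows that $\|h\|$ is bounded. Hence $G\to F$ uniformly, and in a suitable coupling $\|\sqrt m(\hat G_m-\hat F_n)-B-h\|\to0$ in probability. So for each $\lambda'>\lambda$,
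\[
K(\lambda)\le\liminf P(\|B+h\|\le\lambda').
\]
Suppose that along a subsequence $|h(t)|\ge\delta$ for some $t=t_m\in[\delta,1-\delta]$. By the support theorem for $B$, the term subtracted in (\ref{and}), taken at $\lambda'$, stays above a positive constant as $\lambda'\downarrow\lambda$. This is a contradiction. Thus $h\to0$ locally uniformly on $(0,1)$, and boundedness gives $\|h\|_1\to0$.
\end{proof}

We now define the extremal alternatives. For $\iota\in\{0,1\}$, let the \emph{staircase} $G^{(\iota)}$ put mass $1/m$ at each of the points
\[
y_l=(l-\iota/2)/m,\qquad l=1,\dots,m.
\]
Superscripts are read modulo $2$. The atoms of $G^{(r)}$ are centres of windows, and those of $G^{(r+1)}$ lie midway between windows.

Take $\iota\equiv r\pmod 2$, and let $H$ arise from $G^{(r)}$ by moving each $y_l$ to $y_l+\zeta(y_l)/m\in[0,1]$. Write the box of $H$ as $(a^0-\varphi_m^-/m,\ b^0+\varphi_m^+/m)$. Then $|\varphi_{m,j}^\pm|\le\|\zeta\|+1$. Suppose that $\|\zeta\|$ stays bounded, that $j/m\to x\in(0,1)$, and that the two integers $\lfloor\omega/2\pm\zeta(y)\rfloor$ do not depend on $y$ in a fixed neighbourhood of $x$. Counting the atoms below $a_j^0$ and up to $b_j^0$ gives, for large $m$,
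\begin{equation}\label{box}
\varphi_{m,j}^-=\Big\lfloor\frac\omega2+\zeta(x)\Big\rfloor+1-\frac{\iota+\omega}2,\qquad
\varphi_{m,j}^+=\Big\lfloor\frac\omega2-\zeta(x)\Big\rfloor+\frac{\iota-\omega}2.
\end{equation}
The sum of these two numbers is $1\{\dist(\zeta(x),\Z)\le\omega/2\}-\omega$.

\begin{theorem}\label{onesample}
Let $\sqrt m\,c\to\lambda\in(0,\infty)$. For the one-sample test that rejects if $\|\hat G_m-F\|>c$, the supremum of the bias over continuous $G$ on $[0,1]$ is
\[
\frac{K'(\lambda)}{2\sqrt m}\,\big(\lceil2mc\rceil-2mc\big)+o(m^{-1/2}).
\]
\end{theorem}
\begin{proof}
For the upper bound we may assume that the bias is nonnegative, and apply Lemmas \ref{upper} and \ref{close}. If $\omega=0$, then $G(W)=0$. Otherwise we use $\int_Ww\,dG\le\int w\,dx+o(1)$.

The lower bound is trivial when $\omega=0$. When $\omega>0$, spread each atom of $G^{(r)}$ uniformly over the part of its window in $[0,1]$. This does not change the box. Pass to subsequences on which $\iota$ is constant and $\omega$ converges, and apply Lemma \ref{lower} and (\ref{box}) with $\zeta=0$.
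\end{proof}

We return to two samples and assume
\begin{equation}\label{range}
n/(m^{3/2}\log m)\to\infty.
\end{equation}
Let $H$ be the law of $T_1$ given the first sample. Then $1-\beta(G)=E\Phi(H)$. The coupling of $T_1$ with $Y_1$ shows that $\|H-G\|_1\le\|\hat F_n-F\|$, which has mean $O(n^{-1/2})$. So Lemma \ref{upper} gives, uniformly in $G$,
\begin{equation}\label{U1}
\sqrt m\,(1-\beta(G)-\Phi_0)\le E[w(T_1);\,T_1\in W]-\omega\int_0^1w\,dx+O(\sqrt m\,\|G-F\|_1)+o(1).
\end{equation}

\begin{lemma}\label{level}
Under (\ref{range}), $1-\alpha=\Phi_0+o(m^{-1/2})$.
\end{lemma}
\begin{proof}
Let $G=F$. Then $T_1$ is uniform on $\{0,1/n,\dots,1\}$. Since $m/n\to0$, the right side of (\ref{U1}) tends to zero. This is the upper bound.

For the lower bound, write the box of $H$ as $(a^0,b^0)+(\delta^-,\delta^+)$. Here $H(x-)=X_{(\lceil nx\rceil)}$ and $H(x)=X_{(\lfloor nx\rfloor+1)}$ for $0<x<1$. Couple the first sample with a bridge $B'$ as in (\ref{strong}). Outside an event of probability $O(1/m)$, the oscillation of $B'$ over distances at most $c$ is $O(\sqrt{c\log m})=O(\sqrt\varepsilon)$. Hence there is an event $\mathcal E$ of probability $1-O(1/m)$ on which this oscillation bound holds, and also
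\[
\max_j|\sqrt n\,\delta_j^\pm-B'(j/m)|\le A\sqrt\varepsilon,\qquad\|B'\|\le A\sqrt{\log m}.
\]
Magnify the perturbation by $R=\sqrt{\varepsilon n/m}\ge1$, and put $\Phi_R=\Phi(a^0+R\delta^-,b^0+R\delta^+)$. Let $B$ be independent of $B'$. By (\ref{strong}), on $\mathcal E$ the value $\Phi_R$ lies, up to $O(1/m)$, between the two numbers
\[
P\big(\|B-\sqrt\varepsilon B'\|\le\lambda_m\pm A\varepsilon\mid B'\big).
\]
It follows that $\Phi_0/2\le\Phi_R\le\Phi_0+O(\varepsilon)$ on $\mathcal E$ for large $m$, the second bound by Anderson's inequality. Since $B-\sqrt\varepsilon B'$ has the law of $\sqrt{1+\varepsilon}\,B$, we also have $E[\Phi_R;\mathcal E]\ge\Phi_0-O(\varepsilon)$.

Thus $d=(1-\Phi_R/\Phi_0)^+$ is at most $1/2$ on $\mathcal E$, and $E[d;\mathcal E]=O(\varepsilon)$. By log-concavity, on $\mathcal E$,
\[
\Phi(H)\ge\Phi_0(1-d)^{1/R}\ge\Phi_0(1-2d/R).
\]
Therefore $1-\alpha\ge\Phi_0-O(\varepsilon/R+1/m)$. Finally, $\sqrt m\,\varepsilon/R=(m^{3/2}\log m/n)^{1/2}\to0$.
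\end{proof}

The first sample blurs the positions of the windows. Near $x$, in units of $1/m$, the blur has standard deviation
\[
\sigma(x)=m\sqrt{x(1-x)/n}.
\]
For a standard normal $Z$ and $\sigma>0$ define
\[
\Theta(\sigma,\omega,z)=P\big(\dist(z+\sigma Z,\Z)\le\omega/2\big)-\omega
=\frac2\pi\sum_{l\ge1}\frac{\sin(\pi l\omega)\cos(2\pi lz)}l\,e^{-2\pi^2l^2\sigma^2}.
\]
By Jacobi's triple product, the density of $\sigma Z$ modulo $1$ at $x$ is a strictly increasing function of $\cos2\pi x$. Hence for $0<\omega<1$ the function $z\mapsto\Theta(\sigma,\omega,z)$ decreases strictly on $[0,1/2]$. It is even, has period $1$ and has mean zero. Its maximum $\Theta(\sigma,\omega):=\Theta(\sigma,\omega,0)$ is therefore positive. We can now state the main result.

\begin{theorem}\label{main}
Let $\sqrt m\,c\to\lambda\in(0,\infty)$ and $n/(m^{3/2}\log m)\to\infty$. Then $\alpha\to1-K(\lambda)$ and
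\begin{equation}\label{formula}
\Delta_{n,m}=\frac1{\sqrt m}\int_0^1w(x)\,\Theta(\sigma(x),\omega)\,dx+o(m^{-1/2}).
\end{equation}
If $\liminf n/m^2>0$, then also $\Delta(G^{(r)})=\Delta_{n,m}+o(m^{-1/2})$.
\end{theorem}
\begin{proof}
The limit of $\alpha$ follows from Lemma \ref{level}.

\emph{Upper bound.} At most $2Mm/\sqrt n+2$ windows come within $M/\sqrt n$ of a point $y$. Apply the Berry--Esseen theorem to each of them, and Chebyshev's inequality to the rest. Uniformly for $y$ in compact subsets of $(0,1)$,
\[
P(\hat F_n(y)\in W)-\omega=\Theta(\sigma(y),\omega,my+r/2)+O(Mm/n+n^{-1/2}+M^{-2}).
\]
Let $M\to\infty$ slowly. The function $w$ is Lipschitz and vanishes at $0$ and $1$. So (\ref{U1}) and Lemma \ref{level} give, uniformly in $G$,
\begin{equation}\label{U2}
\sqrt m\,\Delta(G)\le\int w(y)\,\Theta(\sigma(y),\omega,my+r/2)\,dG(y)+O(\sqrt m\,\|G-F\|_1)+o(1).
\end{equation}
For a most biased $G$, Lemma \ref{close} removes the error term and shows that $G\to F$. The integrand is at most $w(y)\Theta(\sigma(y),\omega)$. These functions are equicontinuous on $[0,1]$, because the total variation distance between centred normal laws depends only on the ratio of their variances. We may therefore replace $dG$ by $dy$ in their integrals, at a cost of $o(1)$.

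\emph{Lower bound.} Passing to subsequences, assume that $\iota$ is constant and that $\omega$, $\kappa=m/\sqrt n$ and $\omega/\kappa$ converge in $[0,\infty]$. If $\kappa\to\infty$, the integral in (\ref{formula}) tends to zero, and $\Delta_{n,m}\ge0$ suffices.

Otherwise take $G=G^{(r)}$. Given the first sample, $H$ is the staircase displaced by $\zeta=m(\hat F_n-F)$. By Skorokhod's representation we may assume that $\zeta/\kappa$ converges uniformly, almost surely, to a bridge $B'$.

Fix $x\in(0,1)$. Almost surely, the integers $\lfloor\omega/2\pm\zeta(y)\rfloor$ are constant for large $m$ and $y$ near $x$, and equal $\lfloor\omega/2\pm\kappa B'(x)\rfloor$. If $\lim\kappa>0$, this holds because the limits of $\omega/2\pm\kappa B'(x)$ are almost surely not integers. If $\kappa\to0$, the floors are eventually $0$ or $-1$, and it holds because $|B'(x)|\ne\lim\omega/(2\kappa)$ almost surely. By (\ref{box}), Fubini's theorem and Lemma \ref{lower}, almost surely
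\begin{equation}\label{as}
\liminf\sqrt m\,(\Phi(H)-\Phi_0)\ge\int_0^1w(x)\lim\big(1\{\dist(\kappa B'(x),\Z)\le\omega/2\}-\omega\big)\,dx.
\end{equation}

To take expectations, note that replacing $c$ by $c-s/\sqrt m$ lowers $\Phi_0$ by at most $As$. For $0\le s\le\lambda/2$ this follows from log-concavity and $K(\lambda/2)>0$, and for larger $s$ it is trivial. Thus $\sqrt m(\Phi(H)-\Phi_0)\ge-A(\|\zeta\|+1)$, and the right side is bounded in $L^2$. Fatou's lemma therefore applies to (\ref{as}) and yields
\[
\liminf\sqrt m\,(1-\beta(G^{(r)})-\Phi_0)\ge\lim\int_0^1w(x)\Theta(\sigma(x),\omega)\,dx.
\]
Lemma \ref{level} completes the proof.
\end{proof}

Suppose that $\omega$ stays away from $0$ and $1$. Within the range (\ref{range}), the theorem shows a transition when $n$ is of order $m^2$. If $n/m^2\to0$, then $\Delta_{n,m}=o(m^{-1/2})$. If $n/m^2$ stays away from $0$, the exact order is $m^{-1/2}$. If $n/m^2\to\infty$, then
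\[
\Delta_{n,m}\sim\frac{(1-\omega)K'(\lambda)}{2\sqrt m}.
\]
For the limiting levels $0.10$, $0.05$ and $0.01$, the constant $K'(\lambda)/2$ is approximately $0.245$, $0.136$ and $0.033$.

The next theorem shows that the curves (\ref{Scurve}) cannot produce a bias of this order. It also shows that in the transition range every most biased distribution is nearly discrete.

\begin{theorem}\label{shape}
Keep the assumptions of Theorem \ref{main}, and let $G$ depend on $m$.
\begin{enumerate}
\item If $G$ tends to $F$ in total variation, or if $G=G_\gamma$ with arbitrary $\gamma=\gamma_m>0$, then $\limsup\sqrt m\,\Delta(G)\le0$.
\item Let $n/m^2$ converge in $(0,\infty)$, and $\omega$ in $(0,1)$. If $\Delta(G)/\Delta_{n,m}\to1$, then $\dist(mY_1+r/2,\Z)\to0$ in probability. In particular, the total variation distance between $G$ and $F$ tends to $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
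In both parts we may assume $\Delta(G)\ge0$, so Lemma \ref{close} applies.

In the first part, if $G=G_\gamma$, that lemma forces $\gamma\to1$. Scheff\'e's theorem then gives convergence in total variation. So in either case the expectation in (\ref{U1}) differs by $o(1)$ from its value at $G=F$, which is $\omega\int w+o(1)$. Lemma \ref{level} gives the claim.

In the second part, (\ref{formula}), (\ref{U2}) and the equicontinuity used above imply
\[
\int w(y)\big[\Theta(\sigma(y),\omega)-\Theta(\sigma(y),\omega,my+r/2)\big]\,dG(y)\to0.
\]
The integrand is nonnegative. For each $\delta>0$ it is bounded away from zero on the set where $\delta\le y\le1-\delta$ and $\dist(my+r/2,\Z)\ge\delta$. So the $G$-measure of that set tends to zero. Since $G\to F$ weakly, convergence in probability follows. The last assertion holds because $\{y:\dist(my+r/2,\Z)<\delta\}$ has $F$-measure at most $2\delta$.
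\end{proof}

Following \cite{Bu}, let $\mathscr A_\alpha$ be the set of alternatives against which the test is biased at level $\alpha$. It was observed there, using the two smallest levels, that these sets need not be nested. For a large reference sample, nesting fails throughout the range of ordinary levels.

\begin{theorem}\label{alternate}
Fix $0<\lambda_1<\lambda_2$ and $\delta\in(0,1/2)$. There is $\eta>0$ with the following property. For all large $m$, all $n\ge\delta m^2$, and all $c$ with $\sqrt m\,c\in[\lambda_1,\lambda_2]$ and $\omega\in[\delta,1-\delta]$,
\[
\beta(G^{(r)})\le\alpha-\eta/\sqrt m,\qquad\beta(G^{(r+1)})\ge\alpha+\eta/\sqrt m.
\]
Hence two such levels whose values of $r$ have opposite parity have incomparable sets $\mathscr A_\alpha$. As $\sqrt m\,c$ runs through $[\lambda_1,\lambda_2]$, the single alternative $G^{(0)}$ enters or leaves $\mathscr A_\alpha$ at least $2(\lambda_2-\lambda_1)\sqrt m-2$ times.
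\end{theorem}
\begin{proof}
On $\omega\in[\delta,1-\delta]$, the function $\Theta(\sigma,\omega)$ extends continuously to $\sigma=0$ with value $1-\omega$. It therefore has a positive minimum over such $\omega$ and $\sigma\le1/(2\sqrt\delta)$. By compactness it suffices to consider sequences along which $\sqrt m\,c$ converges. Theorem \ref{main} gives the first inequality.

For the second, $\|G^{(r+1)}-F\|\le1/m$, and every atom $y$ of $G^{(r+1)}$ satisfies $my+r/2\in\Z+1/2$. Apply (\ref{U2}) and the identity $\Theta(\sigma,\omega,1/2)=-\Theta(\sigma,1-\omega)$. The count follows by taking all admissible $c$ with $\omega=1/2$.
\end{proof}

For given $n$ and $m$ there are only finitely many levels. By weak continuity of $\beta$, the staircases in this theorem can thus be replaced by continuous distributions, with $\eta/2$ in place of $\eta$.

Finally, no other choice of $n$ gives a bias of much larger order.

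\begin{remark}\label{alln}
For arbitrary $n\ge m\to\infty$ with $c\sqrt{nm/(n+m)}$ converging in $(0,\infty)$, we have $\Delta_{n,m}=O(m^{-1/2}\log m)$.
\end{remark}
\begin{proof}
Let $G$ be continuous with $\Delta(G)\ge0$. As in Lemma \ref{close}, $h=\sqrt m(G-F)$ is bounded. Put $s=\sqrt{m/n}$. By \cite{KMT}, outside an event of probability $O(1/m)$, the process $\sqrt m(\hat G_m-\hat F_n)$ is within $O(\varepsilon)$ of
\[
h+\xi_1(G)-s\xi_2(F)-\big[G\xi_1(1)-sF\xi_2(1)\big],
\]
where $\xi_1,\xi_2$ are independent Brownian motions. Replacing $G$ and $F$ in the bracket by $V=(G+s^2F)/(1+s^2)$ costs another $O(\varepsilon)$, outside an event of the same order. The resulting process has the law of $h+\sqrt{1+s^2}\,B(V)$. Anderson's inequality gives $1-\beta(G)\le K(\sqrt m\,c/\sqrt{1+s^2})+O(\varepsilon)$. For $G=F$ there is equality up to $O(\varepsilon)$.
\end{proof}

\section{Conclusion}

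At levels converging in $(0,1)$, we have found the largest bias of the Kolmogorov--Smirnov test up to $o(m^{-1/2})$, for one sample and for two samples with $n/(m^{3/2}\log m)\to\infty$. When $n$ is at least of order $m^2$ and $2mc$ stays away from the integers, the test is biased in all large samples, by an amount of order $m^{-1/2}$. In that range the $S$-curves of \cite{Bu} are no longer most biased. Asymptotically their role passes to two staircases, which take turns according to the parity of $\lfloor2mc\rfloor$.

For smaller $n$, including comparable sample sizes, we have proved only the upper bound of Remark \ref{alln}. We have not determined the exact order of the bias there.

\end{document}
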